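# Local Risk Envelopes in Estimation of Linear Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**—We estimate the sum of the components of a vector observed in Gaussian noise, given an arbitrary family of projection estimators. We construct an estimate that competes, with leading constant one, with the projections onto all unions of the given index sets. However these sets overlap, their false alarms add up in squares, as if they were independent. Consequently, a risk envelope is needed only for the sets that contain a given coordinate. We also find an explicit condition that is necessary for such an oracle inequality, and sufficient up to a factor of order at most $\sqrt{\log 2\Delta}$ in the penalty, where $\Delta$ is the largest number of sets sharing a coordinate. Minimax rates under overlapping group sparsity follow.

## 1. INTRODUCTION

Suppose that we observe

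$$X_i=\theta_i+\varepsilon_i,\qquad \varepsilon_i=\sigma_i\xi_i,\qquad i=1,\dots,n,\tag{1}$$

where the $\xi_i$ are independent $\mathcal N(0,1)$ variables and the $\sigma_i>0$ are known. We wish to estimate $S(\theta)=\sum_i\theta_i$. Any linear functional reduces to this one by rescaling. Each set $A\subset\{1,\dots,n\}$ defines a projection estimate $\sum_{i\in A}X_i$, whose stochastic error and variance are

$$W(A)=\sum_{i\in A}\varepsilon_i,\qquad v(A)=\sum_{i\in A}\sigma_i^2 .$$

To choose among sets $A_1,\dots,A_N$, Golubev [1] proposed the method of risk envelope (see also [2, 3]). One finds thresholds $u_k$ for which

$$\mathbf E\max_k\bigl(|W(A_k)|-u_k\bigr)_+\tag{2}$$

is small, and then uses the data to minimize the sum of $u_k$ and a bound on the bias. In [1] this was done for nested sets of exponentially growing size. The question of how rich the family may be was raised there and left aside.

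Two examples show what goes wrong for rich families. First, let $\sigma_i=1$ and consider all sets of cardinality $s\le n/2$. Making (2) small requires thresholds of order $s\sqrt{\log(n/s)}$. However, Collier, Comminges, and Tsybakov [4, Theorem 1] proved that for $1\le s\le n$

$$\inf_{\widetilde S}\ \sup_{\theta:\ |\operatorname{supp}\theta|\le s}\mathbf E_\theta\bigl(\widetilde S-S(\theta)\bigr)^2\asymp s^2\log(1+n/s^2).\tag{3}$$

For $s=\sqrt{n/\log n}$, this is of smaller order than what either the envelope or the full sum gives. The optimal estimate thresholds each coordinate at a level so low that many false alarms occur. They do little harm, because they are independent and have random signs. Condition (2) forbids false alarms and so cannot use this cancellation.

Second, thresholding does not extend to overlapping sets. Let $\theta$ have sum $-M$ on $A_1\cap A_2$ and sum $M$ on each of $A_1\setminus A_2$ and $A_2\setminus A_1$. Both projection estimates then have mean zero, although the sum over $A_1\cup A_2$ is $M$. It seems that all unions must be inspected, which leads back to (2).

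The literature is divided along the same line. The procedures of Cai and Low [5], Laurent, Ludeña, and Prieur [6], and Goldenshluger and Lepski [7] handle unordered families, but control the noise uniformly over the whole family. Rates of type (3) were extended to unknown $s$ in [8] and to unequal variances by Xie and Huang [9], using thresholding of separate coordinates. Zheng and Wang [10] treat the related detection problem for disjoint blocks.

We show that the cancellation of false alarms is available for every family, however its members overlap. The idea is to estimate the total noise $S(\varepsilon)$ by a function $g(X)$ on which no $A_k$ has much influence, and to subtract it from $S(X)$. The construction rests on two observations:

- the influence of one set can be removed by a clipping that preserves the conditional mean;
- such a clipping never increases the influence of any other set.

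This gives an oracle inequality over all unions (Theorem 1), a union bound in $L^2$ (Theorem 2), a local replacement for (2) (Theorem 3), and a converse (Theorem 4).

Some ingredients have precedents. Repairing a function one coordinate at a time, without undoing earlier repairs, is a standard device in property testing [11, 12], and an $L^2$ version for monotonicity appears in [13]. Replacing a statistic by one of bounded sensitivity is common in differential privacy [14]. We also use McShane's extension formula [15] and an argument of Crandall and Tartar [16]. To our knowledge, the treatment of overlapping sets and its statistical consequences are new.

## 2. ESTIMATION OF A LINEAR FUNCTIONAL

Fix arbitrary nonempty sets $A_1,\dots,A_N$ and thresholds $u_k\ge0$. Put $W_k=W(A_k)$ and $v_k=v(A_k)$. For $J\subset\{1,\dots,N\}$, possibly empty, put

$$A_J=\bigcup_{k\in J}A_k,\qquad u_J=\sum_{k\in J}u_k,\qquad B_J(\theta)=\sum_{i\notin A_J}|\theta_i|,$$

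and let $R(\theta)=\min_J\{B_J(\theta)+2u_J\}$. Let $\Delta$ be the largest number of sets $A_k$ with a common element. The letters $c$ and $C$ denote positive absolute constants.

We say that an estimate $\widetilde S$ has a *uniform envelope* with remainder $Z:\mathbb R^n\to[0,\infty)$ if

$$|\widetilde S(\theta+x)-S(\theta)|\le R(\theta)+Z(x)\quad\text{for all }\theta,x\in\mathbb R^n.\tag{4}$$

This bounds the error even when $\theta$ is chosen after the noise has been seen.

Let $\mathcal L$ be the class of functions with $|g(x)-g(y)|\le\sum_i|x_i-y_i|$, and let $\mathcal M\subset\mathcal L$ consist of those that are nondecreasing in every coordinate. The influence of a set is measured by

$$\operatorname{osc}_A g=\sup\{|g(x)-g(y)|:\ x_i=y_i\text{ for }i\notin A\}.$$

Clearly $\operatorname{osc}_{A\cup B}g\le\operatorname{osc}_Ag+\operatorname{osc}_Bg$. For $\widetilde S=S-g$ we have

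$$\widetilde S(\theta+x)-S(\theta)=\widetilde S(x)+g(x)-g(x+\theta).\tag{5}$$

Hence, if $g\in\mathcal L$ and $\operatorname{osc}_{A_k}g\le2u_k$ for all $k$, then (4) holds with $Z=|S-g|$.

### 2.1. Method of Estimation

Let $\mathbf E_k$ denote averaging over the coordinates in $A_k$ under the law of the noise, with the other coordinates fixed. Put $m_k=\mathbf E(W_k-u_k)_+$. For $g\in\mathcal M$, define two functions of the coordinates outside $A_k$:

$$a=\max\{y\le\mathbf E_kg:\ \mathbf E_k(y-g)_+\le m_k\},\qquad b=\min\{y\ge\mathbf E_kg:\ \mathbf E_k(g-y)_+\le m_k\}.\tag{6}$$

Put $T_kg=\min\{b,\max\{a,g\}\}$. Our estimate is

$$\widehat S(X)=S(X)-g_N(X),\qquad\text{where } g_0=S,\quad g_k=T_kg_{k-1}.\tag{7}$$

For disjoint sets, $\widehat S$ is the sum of the soft-thresholded projection estimates.

**Theorem 1.** *For $q\in\{1,2\}$, put*

$$r_q=\Bigl[\sum_{k=1}^N\mathbf E\bigl(|W_k|^q-u_k^q\bigr)_+\Bigr]^{1/q}.$$

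*Then, for all $\theta\in\mathbb R^n$,*

$$\bigl[\mathbf E_\theta|\widehat S(X)-S(\theta)|^q\bigr]^{1/q}\le\min_J\Bigl\{B_J(\theta)+u_J+\Bigl(\sum_{k\in J}v_k\Bigr)^{1/2}\Bigr\}+r_q.\tag{8}$$

*Moreover, $\widehat S$ satisfies (4) with $\mathbf EZ^q(\varepsilon)\le r_q^q$. Both statements hold for any independent symmetric $\varepsilon_i$ with known laws and finite variances.*

Apply (8) with $q=1$ to finitely many of the block sums used in [1]. There the sets are nested, $v_k=\sigma^2w_k$ with $w_k=(1+\alpha)^k$ and $\alpha\le1$, and $u_k=\sigma\sqrt{w_k\log w_k}+\sigma\sqrt{w_k/\alpha}$. The proof of [1, Lemma 1] gives $r_1\le C\sigma$. We thus obtain the main inequality of [1] with its leading factor replaced by one and with no inflation of $\log w_k$.

The case $q=2$ contains the new effect. The minimum runs over $2^N$ unions, while $r_2^2$ is a sum of $N$ one-dimensional integrals that do not depend on how the sets intersect.

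### 2.2. Local Risk Envelope

From now on the noise is Gaussian. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of its law. Put

$$\mathcal K_J=\{g\in\mathcal L:\ \operatorname{osc}_{A_k}g\le2u_k\text{ for }k\in J\},\qquad \rho_J=\min_{g\in\mathcal K_J}\|S-g\|.$$

The sets $\mathcal K_J$ are nonempty and convex. They are closed because $L^2$ convergence within $\mathcal L$ implies pointwise convergence. For the whole family, write $\rho(u)$ for the minimum and $g^*$ for the minimizer, and put $S^*=S-g^*$.

**Theorem 2.** *The estimate $S^*$ satisfies (4) with $\|Z\|=\rho(u)$, and no estimate satisfies (4) with a smaller $\|Z\|$. For any $I$ and $J$,*

$$\rho_{I\cup J}^2\le\rho_I^2+\rho_J^2.\tag{9}$$

The proof of (9) applies to any function in $\mathcal L$ in place of $S$. For singletons and zero thresholds, it then gives the Efron–Stein inequality [17].

The sum $r_2^2$ counts nearly equal sets many times. To avoid this, consider the region covered by false alarms,

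$$H=\bigcup_{k:\ |W_k|>u_k}A_k .$$

**Theorem 3.** *For any sets and thresholds,*

$$\rho^2(32u)\le9\,\mathbf Ev(H)=9\sum_{i=1}^n\sigma_i^2\,\mathbf P\bigl\{|W_k|>u_k\text{ for some }k\text{ with }i\in A_k\bigr\}.\tag{10}$$

Thus the thresholds need to dominate the noise only on the sets that contain a given coordinate. The remainder is of the same order as the noise in a projection estimate on a fixed set of variance $\mathbf Ev(H)$.

### 2.3. A Necessary Condition

The local complexity of the family is

$$\kappa=\max_{V}\ \max_{i\in V}\ \mathbf E\max_{k:\ i\in A_k}\frac{|W(A_k\cap V)|}{\sqrt{v(A_k\cap V)}},$$

where $V$ runs over the nonempty subsets of $\bigcup_kA_k$. The usual bound for a Gaussian maximum gives $\sqrt{2/\pi}\le\kappa\le\sqrt{2\log2\Delta}$.

**Theorem 4.** *Let $r>0$ and $u_k>0$ for all $k$.*

(a) *Suppose that some estimate satisfies*

$$\bigl[\mathbf E_\theta(\widetilde S-S(\theta))^2\bigr]^{1/2}\le u_J+r\tag{11}$$

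*for every $J$ and every nonnegative $\theta$ supported on $A_J$. Then there is a partition $V_0,V_1,\dots$ of $\{1,\dots,n\}$, with empty parts allowed, such that*

$$\sum_{j\ge0}e^{-2^{j+2}}v(V_j)\le17r^2,\qquad \sum_{j\ge1}\sqrt{2^j\,v(A_k\cap V_j)}\le12u_k\quad\text{for all }k.\tag{12}$$

(b) *If such a partition exists, then $\rho(C\kappa u)\le Cr$.*

For families with bounded $\kappa$, condition (12) therefore describes, up to constants, all additive penalties and remainders for which an oracle inequality over unions is possible. The constants do not depend on $n$, $N$, or the variances. Whatever an arbitrary estimate achieves in (11) for fixed nonnegative signals, $S^*$ achieves for signals of any sign that may depend on the noise.

For general families, a factor $\kappa$ remains between the two bounds, and we do not determine the best factor. We also make no claim that $\widehat S$ or $S^*$ can be computed in polynomial time.

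### 2.4. Overlapping Group Sparsity

Let $\Theta_s$ be the class of vectors supported on a union of at most $s$ of the sets $A_k$.

**Corollary 1.** *If $v_k=v$ for all $k$ and $1\le s\le N$, then*

$$\frac c\Delta\,vs^2\log\Bigl(1+\frac N{s^2}\Bigr)\le\inf_{\widetilde S}\sup_{\theta\in\Theta_s}\mathbf E_\theta\bigl(\widetilde S-S(\theta)\bigr)^2\le18\,vs^2\log\Bigl(1+\frac N{s^2}\Bigr).$$

*The upper bound remains valid if $\theta$ depends on the noise.*

For example, let the coordinates be the edges of a $d$-regular graph on $N$ vertices, let $A_k$ consist of the edges at vertex $k$, and let $\sigma_i=1$. Here $\Delta=2$. The minimax quadratic risk for the total effect of $s$ anomalous vertices is thus of order $ds^2\log(1+N/s^2)$, whatever the graph.

The method also estimates an unknown common level, in the way a median does.

**Corollary 2.** *In this graph model, let $X_i=\mu+\theta_i+\xi_i$, where $\theta\in\Theta_s$ may be any random vector depending on $\xi$. Let $N\ge800$ and $s\le N/64$, and put*

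$$\psi=\frac1{\sqrt{Nd}}+\frac s{N\sqrt d}.$$

*There is an estimate with $\mathbf P\{|\widehat\mu-\mu|>C\psi\}\le1/10$ for all $\mu$ and $\theta$. Every estimate has $\mathbf P\{|\widetilde\mu-\mu|\ge c\psi\}\ge1/4$ for some $\mu$ and $\theta$.*

For Bernoulli observations on the complete graph, this problem was solved up to logarithmic factors in [18]. No logarithm appears in $\psi$.

## 3. AUXILIARY RESULTS

We use the following classical facts (see [19, 20, 21]). All Gaussian vectors are centered.

- *Harris.* Nondecreasing functions of independent variables have nonnegative covariance.
- *Anderson.* Adding an independent vector to a Gaussian vector does not increase the probability of a symmetric convex set.
- *Slepian.* For fixed variances, increasing the correlations increases $\mathbf P\{\max_kY_k\le t\}$.
- *Sudakov–Fernique.* Increasing all $\mathbf E(Y_k-Y_l)^2$ increases $\mathbf E\max_kY_k$.
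- *Concentration.* A maximum $M$ of jointly Gaussian variables with variances at most $w$ has $\operatorname{Var}M\le w$ and $\mathbf P\{M>\mathbf EM+t\}\le e^{-t^2/(2w)}$.

**Lemma 1.** *For $g\in\mathcal M$ and convex $\Phi\ge0$, we have $\mathbf E_k\Phi(g-\mathbf E_kg)\le\mathbf E\Phi(W_k)$ at every value of the coordinates outside $A_k$.*

**Proof.** Put $G=g-\mathbf E_kg$. Both $G$ and $W_k-G$ are centered nondecreasing functions of the coordinates in $A_k$. If $\Phi$ is Lipschitz with right derivative $\Phi'$, convexity and the Harris inequality give

$$\mathbf E\Phi(W_k)\ge\mathbf E_k\Phi(G)+\mathbf E_k[\Phi'(G)(W_k-G)]\ge\mathbf E_k\Phi(G).$$

The general case follows by monotone approximation. △

In particular, the levels (6) exist, and

$$\mathbf E_kg-u_k\le a\le\mathbf E_kg\le b\le\mathbf E_kg+u_k.\tag{13}$$

Since $\mathbf E_k(g-\mathbf E_kg)_+=\mathbf E_k(\mathbf E_kg-g)_+$, the two clipped tails have equal mass:

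$$\mathbf E_k(g-b)_+=\mathbf E_k(a-g)_+=\min\{m_k,\ \mathbf E_k(g-\mathbf E_kg)_+\}.\tag{14}$$

We also need a clipping of fixed width. For $g\in\mathcal L$, the function

$$y\mapsto\mathbf E_k(g-y-2u_k)_+-\mathbf E_k(y-g)_+$$

is continuous and nonincreasing from $+\infty$ to $-\infty$. Let $a$ be its least zero, let $b=a+2u_k$, and put $P_kg=\min\{b,\max\{a,g\}\}$.

**Lemma 2.** *Let $T$ be either $T_k$ on $\mathcal M$ or $P_k$ on $\mathcal L$. Then:*

1. *$T$ preserves order, $T(g+t)=Tg+t$ for constants $t$, and $\mathbf E_kTg=\mathbf E_kg$;*
2. *$T$ maps its class into itself, and $\operatorname{osc}_{A_k}Tg\le2u_k$;*
3. *$\operatorname{osc}_BTg\le\operatorname{osc}_Bg$ for every set $B$;*
4. *$\mathbf E(Th-Tg-t)_+\le\mathbf E(h-g-t)_+$ for all real $t$.*

**Proof.** In both cases, the levels $a$ and $b$ are nondecreasing in $g$, and they shift by $t$ when $g$ does. The two clipped tails have equal mass. This proves 1.

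Fix $i\notin A_k$. The inequalities defining the class compare $g(\cdot+te_i)$ with $g$ plus a constant, so they pass to $a$ and $b$. The levels do not depend on the remaining coordinates. Hence $a$ and $b$ belong to the class, which is closed under maxima and minima. Since $b-a\le2u_k$, we obtain 2.

Let $w=\operatorname{osc}_Bg<\infty$, and let $h$ be the supremum of $g$ over the coordinates in $B$. Then $h-w\le g\le h$, whence $Th-w\le Tg\le Th$. The function $h$ does not depend on the coordinates in $B$. Neither do its levels, and so neither does $Th$. This proves 3.

Finally, put $h'=\max\{h,g+t\}$. Then $(Th-Tg-t)_+\le Th'-T(g+t)$, and the right-hand side has mean $\mathbf E(h'-g-t)=\mathbf E(h-g-t)_+$. △

Let $\Pi_J$ be the metric projection onto $\mathcal K_J$.

**Lemma 3.** *For any $I$ and $J$, the operator $\Pi_J$ maps $\mathcal K_I$ into $\mathcal K_{I\cup J}$.*

**Proof.** We first check that $P_k=\Pi_{\{k\}}$ on $\mathcal L$. Put $f=g-P_kg$ and $m=\mathbf E_kf_+=\mathbf E_kf_-$. Then $\mathbf E_k[fP_kg]=(b-a)m=2u_km$, while $\mathbf E_k[fh]\le2u_km$ for every $h\in\mathcal K_{\{k\}}$. Thus $\langle g-P_kg,h-P_kg\rangle\le0$, which characterizes the projection. In particular, $P_k$ does not increase distances.

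Now let $g\in\mathcal K_I$, $k\in I$, and $h=\Pi_Jg$. By Lemma 2, $P_kh\in\mathcal K_J$. Moreover,

$$\|P_kh-g\|=\|P_kh-P_kg\|\le\|h-g\|.$$

The nearest point is unique, so $P_kh=h$. △

**Lemma 4.** *Let $Z\ge0$ satisfy $|S(x-y)|\le R(x-y)+Z(x)+Z(y)$ for all $x$ and $y$. Then $\rho(u)\le\|Z\|$. In particular,*

$$\rho^2(u)\le\mathbf E\max_J\bigl(|W(A_J)|-u_J\bigr)_+^2.\tag{15}$$

**Proof.** The function $R$ is even and subadditive. It is bounded by the $\ell_1$ norm, and by $2u_k$ on vectors supported on $A_k$. Put

$$g(x)=\inf_y\{S(y)+Z(y)+R(x-y)\}.$$

Taking $y=x$ gives $g\le S+Z$, and the assumption gives $g\ge S-Z$. Also $|g(x)-g(x')|\le R(x-x')$, so $g\in\mathcal K_{\{1,\dots,N\}}$. For (15), take $Z(x)=\max_J(|\sum_{i\in A_J}x_i|-u_J)_+$. △

## 4. PROOFS OF THE THEOREMS

### 4.1. Proof of Theorem 1

By Lemma 2, $g_N\in\mathcal M$ and $\operatorname{osc}_{A_k}g_N\le2u_k$ for all $k$. Hence (4) holds with $Z=|S-g_N|$.

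*The remainder.* Put $f_k=g_{k-1}-g_k$. By (14) and the symmetry of $W_k$,

$$\mathbf E_kf_k=0,\qquad\mathbf E_k|f_k|\le2m_k=\mathbf E(|W_k|-u_k)_+.\tag{16}$$

Summation gives $\mathbf EZ\le r_1$.

We have $g_k=b$ where $f_k>0$ and $g_k=a$ where $f_k<0$, so $\mathbf E[g_kf_k]\ge0$. By (16), $\mathbf E[Sf_k]=\mathbf E[W_kf_k]$. Therefore

$$\begin{aligned}\mathbf E(S-g_k)^2-\mathbf E(S-g_{k-1})^2&=\mathbf E[2(S-g_k)f_k-f_k^2]\le\mathbf E[2W_kf_k-f_k^2]\\&\le\mathbf E(|W_k|-u_k)_+^2+2u_k\mathbf E|f_k|\le\mathbf E(W_k^2-u_k^2)_+.\end{aligned}$$

Summation gives $\mathbf EZ^2\le r_2^2$.

*The leading constant.* Fix $J$ and put $J_k=J\cap\{1,\dots,k\}$. Let $h_k$ be the supremum of $g_k$ over the coordinates in $A_{J_k}$. It is finite and belongs to $\mathcal M$. Put $D_k=h_k-g_k$. Let $W_j'$ be copies of $W_j$, independent of each other and of $\varepsilon$. We claim that for all real $t$

$$\mathbf E(D_k-t)_+\le\mathbf E\Bigl(\sum_{j\in J_k}(u_j+W_j')-t\Bigr)_+.\tag{17}$$

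This holds for $k=0$, since $D_0=0$. If $k\notin J$, then $T_kh_{k-1}$ dominates $g_k$ and does not depend on the coordinates in $A_{J_k}$. Thus $D_k\le T_kh_{k-1}-T_kg_{k-1}$, and part 4 of Lemma 2 gives the induction step.

If $k\in J$, then (13) gives $g_k\le\mathbf E_kh_{k-1}+u_k$, and this bound does not depend on the coordinates in $A_{J_k}$. Since $\mathbf E_kg_k=\mathbf E_kg_{k-1}$,

$$D_k\le\mathbf E_kD_{k-1}+u_k-(g_k-\mathbf E_kg_k).$$

Lemma 1, symmetry, and Jensen's inequality yield

$$\mathbf E(D_k-t)_+\le\mathbf E(\mathbf E_kD_{k-1}+u_k+W_k'-t)_+\le\mathbf E(D_{k-1}+u_k+W_k'-t)_+.$$

Applying the induction hypothesis conditionally on $W_k'$ proves (17).

Integrating (17) over $t\ge u_J$, we get $\mathbf E(D_N-u_J)_+^2\le\frac12\sum_{k\in J}v_k$. The same argument applies to $D_N^-$, the difference between $g_N$ and its infimum over the coordinates in $A_J$. Consequently,

$$\|\max\{D_N,D_N^-\}\|\le u_J+\Bigl(\sum_{k\in J}v_k\Bigr)^{1/2}.$$

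By (5),

$$|\widehat S(X)-S(\theta)|\le B_J(\theta)+\max\{D_N,D_N^-\}(\varepsilon)+Z(\varepsilon),$$

and (8) follows. Only the independence, symmetry, and finite variance of the noise were used. △

### 4.2. Proof of Theorem 2

By (5), $S^*$ satisfies (4) with $Z=|S-g^*|$. Conversely, (4) implies both $|\widetilde S(x)|\le Z(x)$ and $|\widetilde S(x)-S(x-y)|\le R(x-y)+Z(y)$. Lemma 4 then gives $\|Z\|\ge\rho(u)$.

To prove (9), put $g=\Pi_IS$, $h=\Pi_Jg$, and $h'=\Pi_JS$. By Lemma 3, $h\in\mathcal K_{I\cup J}$. Since $\langle h'-h,g-h\rangle\le0$,

$$\begin{aligned}\|S-h\|^2-\|S-g\|^2&=2\langle S-h,g-h\rangle-\|g-h\|^2\\&\le2\langle S-h',g-h\rangle-\|g-h\|^2\le\|S-h'\|^2.\qquad\triangle\end{aligned}$$

### 4.3. Proof of Theorem 3

Put $p_i=\mathbf P\{i\in H\}$ and $Q=\sum_i\sigma_i^2p_i$. We divide the family into clusters, apply (15) to each cluster, and add the results by (9).

*Frequently covered coordinates.* Let $D=\{i:p_i>1/8\}$, so that $v(D)\le8Q$. It suffices to treat the family consisting of $D$, with threshold zero, and the nonempty sets $A_k\setminus D$, with thresholds $32u_k$. The function $\sum_{i\notin D}x_i$ shows that $D$ contributes at most $v(D)$ in (9).

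By Anderson's inequality, replacing $A_k$ by $A_k\setminus D$ does not increase $\mathbf P\{i\in H\}$ for $i\notin D$. It therefore remains to prove that $\rho^2(32u)\le Q$ when all $p_i\le1/8$. In this case $u_k>\sqrt{v_k}$ for all $k$.

*Clusters.* Fix $\lambda\in\{2,4,8,\dots\}$ and consider the sets with $\lambda/2<u_k/\sqrt{v_k}\le\lambda$. Among them, choose a maximal subfamily of *centers* for which the correlations $v(A_k\cap A_l)/\sqrt{v_kv_l}$, $k\ne l$, are at most $1/2$. Assign every set to a center with which its correlation exceeds $1/2$.

If $A_k$ is assigned to a center $A$ with $v(A)=v$, then

$$v/4<v_k<4v,\qquad v(A_k\cap A)>v/4,\qquad\lambda\sqrt v/4<u_k<2\lambda\sqrt v.\tag{18}$$

*The contribution of one cluster.* Let $M$ be the maximum of $|W_k|$ over the cluster. By (18), the event $M>2\lambda\sqrt v$ implies $v(H\cap A)>v/4$. Since $\mathbf Ev(H\cap A)\le v/8$, this event has probability at most $1/2$. A median and the mean differ by at most the standard deviation, so

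$$\mathbf EM\le2\lambda\sqrt v+2\sqrt v\le3\lambda\sqrt v .$$

Consider unions of $L$ members of the cluster. We have

$$v\Bigl(\bigcup_{j\le L}A_{k_j}\ \triangle\ \bigcup_{j\le L}A_{l_j}\Bigr)\le\sum_{j\le L}v(A_{k_j}\triangle A_{l_j}).$$

The Sudakov–Fernique inequality thus compares their noise with a sum of $L$ independent copies of the process $(W_k)$. Its expected maximum is at most $3L\lambda\sqrt v$, and its variances are at most $4Lv$.

The thresholds $32u_k$ of $L$ members add up to at least $8L\lambda\sqrt v$. By (15) and concentration, the cluster contributes at most

$$\sum_{L\ge1}\int_0^\infty4t\exp\Bigl\{-\frac{(5L\lambda\sqrt v+t)^2}{8Lv}\Bigr\}dt\le16v\sum_{L\ge1}Le^{-3L\lambda^2}\le17v\,e^{-3\lambda^2}.\tag{19}$$

*The number of clusters.* Let $M_i$ be the number of centers containing $i$, for the given $\lambda$. If the normalized noise of one of them exceeds $\lambda$, then $i\in H$. Compare these variables, by Slepian's inequality, with $(\zeta_0+\zeta_l)/\sqrt2$, where the $\zeta_l$ are independent $\mathcal N(0,1)$. This gives

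$$p_i\ge\tfrac12\bigl[1-(1-\pi_\lambda)^{M_i}\bigr],\qquad\pi_\lambda=\mathbf P\{\zeta_1>\sqrt2\lambda\}\ge e^{-2\lambda^2}.$$

Hence $\pi_\lambda M_i\le-\log(1-2p_i)\le3p_i$. The variances of the centers therefore add up to $\sum_i\sigma_i^2M_i\le3e^{2\lambda^2}Q$. By (9) and (19),

$$\rho^2(32u)\le51\,Q\sum_{j\ge1}e^{-4^j}\le Q.\qquad\triangle$$

### 4.4. Proof of Theorem 4

(a) We first move the origin to a point where the remainder $r$ disappears from the bias. Put $F(\theta)=\mathbf E_\theta\widetilde S$ and consider

$$S(\theta)-F(\theta)-2u_J$$

over all pairs $(J,\theta)$ allowed in (11). This quantity is at most $r-u_J$, and at $(\varnothing,0)$ it is at least $-r$. Choose a pair $(J,\theta^*)$ within $\min\{r,u_1,\dots,u_N\}$ of its supremum. Then $u_J\le3r$, so $\operatorname{Var}_{\theta^*}\widetilde S\le16r^2$.

Put $G(\eta)=F(\theta^*+\eta)-F(\theta^*)$. Comparison with the pair $(J\cup\{k\},\theta^*+\eta)$ gives

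$$G(\eta)\ge S(\eta)-3u_k\quad\text{for all }\eta\ge0\text{ supported on }A_k.\tag{20}$$

Expand $\widetilde S(\theta^*+\varepsilon)$ in orthonormal Hermite polynomials of $\xi$. With $z_i=\eta_i/\sigma_i$, we obtain

$$G(\eta)=\sum_{\alpha\ne0}c_\alpha\frac{z^\alpha}{\sqrt{\alpha!}},\qquad\sum_{\alpha\ne0}c_\alpha^2\le16r^2 .$$

Since $|\alpha|2^{1-|\alpha|}\le1$, there are numbers $\beta_i>0$ such that

$$\sigma_i^2\beta_i\ge\sum_\alpha c_\alpha^2\alpha_i2^{1-|\alpha|},\qquad\sum_i\sigma_i^2\beta_i\le17r^2 .$$

Termwise differentiation and the Cauchy–Schwarz inequality give

$$\Bigl|\frac{\partial G}{\partial\eta_i}\Bigr|\le\sqrt{\beta_i}\,\Bigl(\sum_\gamma\frac{2^{|\gamma|}z^{2\gamma}}{\gamma!}\Bigr)^{1/2}=\sqrt{\beta_i}\,\exp\Bigl\{\sum_lz_l^2\Bigr\}.\tag{21}$$

Put $V_0=\{i:\beta_i>e^{-4}\}$ and $V_j=\{i:e^{-2^{j+2}}<\beta_i\le e^{-2^{j+1}}\}$ for $j\ge1$. The first inequality in (12) is immediate.

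For the second, fix $k$ and start from $\eta=0$. For $j=1,2,\dots$ in turn, raise the coordinates $i\in A_k\cap V_j$ linearly to the values

$$\eta_i=\sigma_i^2\sqrt{2^{j-2}/v(A_k\cap V_j)} .$$

Stage $j$ adds at most $2^{j-2}$ to $\sum_lz_l^2$, so this sum does not exceed $2^{j-1}$ during that stage. By (21), the derivatives in the moving coordinates are at most $e^{-2^j+2^{j-1}}<1/2$.

At the end of the path we thus have $G(\eta)\le S(\eta)/2$, and (20) gives $S(\eta)\le6u_k$. Since $S(\eta)=\frac12\sum_{j\ge1}\sqrt{2^jv(A_k\cap V_j)}$, this proves (12).

(b) Apply Theorem 3 to the family consisting of $V_0$, with threshold zero, and the sets $A_k\cap V_j$, $j\ge1$, with thresholds

$$u_{kj}=(\kappa+3\cdot2^{j/2})\sqrt{v(A_k\cap V_j)} .$$

Empty sets are omitted. By concentration, $\mathbf P\{i\in H\}\le e^{-2^{j+2}}$ for $i\in V_j$, $j\ge1$. Hence $\mathbf Ev(H)\le17e^4r^2$. We obtain $g\in\mathcal L$ with $\|S-g\|\le Cr$ and

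$$\operatorname{osc}_{A_k}g\le64\sum_{j\ge1}u_{kj}\le768(\kappa+3)u_k\le2C\kappa u_k.\qquad\triangle$$

### 4.5. Proofs of the Corollaries

**Proof of Corollary 1.** Put $y=N/s^2$ and $u_k=u=\sqrt{2v\log(1+y)}$. Since $y/(1+y)\le\log(1+y)$,

$$r_2^2\le2Nv\,e^{-u^2/(2v)}=\frac{2vs^2y}{1+y}\le s^2u^2 .$$

On $\Theta_s$ we have $R(\theta)\le2su$. The uniform envelope of Theorem 1 therefore bounds the quadratic risk by $9s^2u^2$.

For the lower bound, suppose that we observe independent $Y_k\sim\mathcal N(\vartheta_k,v)$, $k\le N$. Using independent copies $\varepsilon^{(k)}$ of the noise, define vectors supported on $A_k$ by

$$X_i^{(k)}=\varepsilon_i^{(k)}+\frac{\sigma_i^2}v\Bigl(Y_k-\sum_{l\in A_k}\varepsilon_l^{(k)}\Bigr),\qquad i\in A_k .$$

These variables are independent and have laws $\mathcal N(\vartheta_k\sigma_i^2/v,\sigma_i^2)$. Put

$$X=\Delta^{-1/2}\sum_kX^{(k)},\tag{22}$$

and add independent Gaussian noise to bring each variance up to $\sigma_i^2$. The result follows model (1) with $S(\theta)=\Delta^{-1/2}\sum_k\vartheta_k$. If $\vartheta$ has at most $s$ nonzero components, then $\theta\in\Theta_s$. It remains to apply (3). △

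**Proof of Corollary 2.** Here $n=Nd/2$. Take $u_k=4\sqrt d$ and $g=g_N$, and let $\mathbf 1$ be the vector of ones.

By (16), $\mathbf E_k|f_k|\le e^{-8}\sqrt d$. By (13), $|f_k|\le|g_{k-1}-\mathbf E_kg_{k-1}|$, so Lemma 1 gives $\mathbf E_kf_k^4\le3d^2$. Hölder's inequality then gives $\mathbf E_kf_k^2\le2de^{-16/3}$. This bound and $\mathbf E_kf_k=0$ hold at every value of the coordinates outside $A_k$. Hence, for $dt^2\le1$, a change of measure on $A_k$ and the Cauchy–Schwarz inequality yield

$$|\mathbf Ef_k(\xi+t\mathbf 1)|\le\sqrt{2de^{-16/3}(e^{dt^2}-1)}\le2de^{-8/3}|t| .$$

Summing over $k$, we get $|\mathbf Eg(\xi+t\mathbf 1)-nt|\le n|t|/2$. Lemma 1, applied to the set of all coordinates, gives $\operatorname{Var}g(\xi+t\mathbf 1)\le n$. Adding any $\theta\in\Theta_s$ changes $g$ by at most $8s\sqrt d$.

Take $t=(16s\sqrt d+10\sqrt n)/n\le C\psi$. The assumptions on $N$ and $s$ ensure that $dt^2\le1$. By Chebyshev's inequality, with probability at least $23/25$,

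$$g\bigl(X-(\mu-t)\mathbf 1\bigr)>0>g\bigl(X-(\mu+t)\mathbf 1\bigr).$$

Let $\widehat\mu$ be the least zero of the continuous nonincreasing function $y\mapsto g(X-y\mathbf 1)$, and put $\widehat\mu=0$ if there is none. On the above event, $|\widehat\mu-\mu|\le t$.

In the lower bound, the term $1/\sqrt{Nd}$ is the usual parametric bound for $\theta=0$. For the other term, consider (22) with all $\vartheta_k=0$ and with all $\vartheta_k=s\sqrt d/N$. These give uncorrupted observations $X$ and $X'$ with levels $0$ and $\mu'=\sqrt2\,s/(N\sqrt d)$.

The two laws of each $Y_k$ are within $s/(2N)$ in total variation. Couple them maximally and use the same $\varepsilon^{(k)}$. Then $X'-X\in\Theta_s$ with probability at least $1/2$. Under $\mu=0$, take $\theta=X'-X$ on this event and $\theta=0$ otherwise. The data in the two situations now coincide with probability at least $1/2$. In one of them, therefore, any estimate errs by at least $\mu'/2$ with probability at least $1/4$. △
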